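# Long games of Building Nim from arbitrary positions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Building Nim, two players alternately add single tokens to $\ell$ stacks until the supply runs out, and then play Nim. The player who adds the last token wants the Nim-sum to be 0. The game has been studied with initially empty stacks. We ask from which starting positions this player can succeed when the building stage is long. We give the answer for every $\ell$, provided that each player has at least $4^{\ell^2}(s+1)$ tokens to place, where $s$ is the number of tokens present at the start. On five or more stacks he then succeeds only if the stacks are already equal in pairs. On three and four stacks he has further wins, which we list. All of them require the final number of tokens to have the form $2^k-2$.

**Keywords:** Combinatorial game, Nim, mirror strategy

**2020 Mathematics Subject Classification:** 91A46, 91A05

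## 1. Introduction

In Nim, two players take turns removing tokens from one of several stacks, and whoever takes the last token wins. Most variations, such as Wythoff's game [4], change the way tokens are removed. Duchêne, Dufour, Heubach and Larsson [2] let the players first construct the position instead, one token at a time, starting from empty stacks. They called this game Building Nim. Its first stage is a game of fixed length, of the kind studied by Johnson [3].

Here some tokens are already in place. Let $x=(x_1,\dots,x_\ell)$ with $x_1\ge\dots\ge x_\ell\ge0$, and write $|x|$ for the sum of the entries. The game $\mathrm{BN}(x;m)$ has two stages.

- The *building* stage starts from $x$ and lasts $m$ rounds. In each round P1 (she) and then P2 (he) add one token to a stack of their choice.
- Nim is then played from the resulting position, with P1 moving first.

A building stage of odd length takes this form after one move. The second stage is decided by Bouton's description of the $\mathcal P$-positions of Nim, those lost by the player to move. Here $\oplus$ is the Nim-sum, that is, binary addition without carries.

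**Theorem 1.1 (Bouton [1]).** *A Nim position $y$ is a $\mathcal P$-position if and only if $y_1\oplus\dots\oplus y_\ell=0$.*

Below, "$\mathcal P$-position" always refers to Nim. Call $x$ *matched* if $\ell$ is even and $x_1=x_2,\ x_3=x_4,\dots,x_{\ell-1}=x_\ell$.

**Theorem 1.2 (Easy cases).** *P2 wins $\mathrm{BN}(x;m)$ if $x$ is matched. P1 wins if $|x|$ is odd or if $x_1>x_2+\dots+x_\ell$.*

*Proof.* From a matched position P2 mirrors every move. A $\mathcal P$-position has an even number of tokens, and none of its stacks exceeds the sum of the others. If the first stack does exceed that sum, P1 keeps it so by always playing on it. ∎

Suppose that $x$ is not matched, perhaps by only two tokens. Can P2 make up for this if he is given enough time? Call $\mathrm{BN}(x;m)$ *long* if $|x|$ is even and
$$m\ge 4^{\ell^2}(|x|+1).$$
Put $N=|x|/2+m+1$, so that building ends with $2N-2$ tokens.

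**Theorem 1.3.** *P2 wins a long game $\mathrm{BN}(x;m)$ if and only if one of the following holds.*

1. *$x$ is matched.*
2. *$\ell=3$, $N$ is a power of 2, and either $x_1=x_2+x_3$ or $x=(2,2,2)$.*
3. *$\ell=4$, $N$ is a power of 2, and $x_1\le x_2+x_3+x_4$.*

The case $\ell=1$ is trivial, and Theorem 1.2 covers $\ell=2$. The rest follows from Theorems 3.1, 3.2 and 3.3. No computer verification is used.

The closest earlier results are those of [2], for $x=(0,\dots,0)$. There P2 wins on three stacks exactly when $N$ is a power of 2, and P1 wins on five stacks exactly when $m\ge5$. It is conjectured in [2] that P1 wins for every odd $\ell\ge5$ once $2m>\ell+3$. The empty-board case of Theorem 1.3 gives this for $m\ge4^{\ell^2}$. We do not treat shorter games.

## 2. Basic strategies and Nim-sum facts

During play, $m$ denotes the number of rounds left and $u_1\ge\dots\ge u_\ell$ the current heights. The value of $N$ does not change. As in [2], to *play high* or *play low* is to play on a tallest or a shortest stack. P1 will use two more strategies.

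- To *steer* a stack, she plays on it in the first round. Afterwards she plays on it unless P2 has just done so, in which case she plays elsewhere.
- Under the *third-stack rule*, she plays on the third tallest stack if $u_2>u_3$, and plays high otherwise. On three stacks this is Strategy I of [2].

**Lemma 2.1.** *Let $\ell\ge3$, and allow the heights to be arbitrary integers.*

1. *In $t\ge1$ rounds of steering, the steered stack gains $t$ or $t+1$ tokens, and every other stack gains at most $t$.*
2. *Let $T<\pi$ be integers. If $u_2+m\ge\pi$ and $u_3+m\ge T$ before a round of the third-stack rule, then $u_3+m\ge T$ after it.*

*Proof.* For (1), group each move of P2 except the last with the following move of P1. Each of these $t-1$ groups puts exactly one token on the steered stack and one elsewhere. For (2), the quantity $u_3+m$ can decrease only if $u_2=u_3$, and then only by one. ∎

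The $h$-th token of a stack has *colour* $\gamma$ if $2^\gamma$ is the largest power of 2 dividing $h$. The colours $0,1,0,2,0,1,0,3,\dots$ form the familiar transition sequence of the binary Gray code. A stack *shows* the colour of the next token it would receive. Thus even stacks show 0, stacks of height $1\bmod 4$ show 1, and all other stacks show a colour at least 2.

Let $S$ be the set of colours that occur an odd number of times on the board. Each new token adds its colour to $S$ or removes it. Note that $0\in S$ exactly when an odd number of stacks have height 1 or 2 modulo 4.

**Lemma 2.2 (Nim-sum facts).**

- **(NS1)** *No stack of a $\mathcal P$-position holds more than half of the tokens.*
- **(NS2)** *If $y,z\ge0$ and $y+z=2^k-1$, then $y\oplus z=2^k-1$.*
- **(NS3)** *Let $\pi$ be a power of 2, and let $v$ be a $\mathcal P$-position with $|v|<5\pi$ and some entry at least $\pi$. Then there are two or four such entries, and if there are four, all are below $2\pi$. Subtracting $\pi$ from any two of them leaves a $\mathcal P$-position.*
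- **(NS4)** *A position is a $\mathcal P$-position if and only if $S=\emptyset$.*

*Proof.* The first two facts are standard; see [2, Lemma 2.2]. In (NS3), the quotients $\lfloor v_i/\pi\rfloor$ have Nim-sum 0 and sum at most 4. The nonzero quotients are therefore $(1,1)$, $(2,2)$ or $(1,1,1,1)$. For (NS4), a token of colour $\gamma$ changes the Nim-sum by $2^{\gamma+1}-1$. Hence the Nim-sum is $\bigoplus_{\gamma\in S}(2^{\gamma+1}-1)$, which is 0 only if $S$ is empty. ∎

**Corollary 2.3.** *Let $m=1$, and let the number of tokens be even.*

1. *If $S=\emptyset$ and some colour is shown by exactly one stack, then P1 wins.*
2. *If $S\ne\emptyset$, then P1 wins unless $|S|=2$ and every stack shows a colour in $S$.*

*Proof.* In (1) she plays that colour, after which no stack shows it. In (2), $|S|$ is even, and outside the stated exception she can leave $|S|\ge3$. ∎

## 3. Main results

We begin with the two situations in which P2 has alternatives to mirroring.

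**Theorem 3.1.** *Let $\ell=3$ and let $N$ be a power of 2. P2 wins a long game $\mathrm{BN}(x;m)$ if and only if $x_1=x_2+x_3$ or $x=(2,2,2)$.*

*Proof.* Consider $\delta=u_2+u_3-u_1$, which is even at P1's turns. If $\delta<0$, then P1 wins by Theorem 1.2. If $\delta=0$, then P2 restores $\delta=0$ after each of her moves; this is Strategy II of [2]. Building ends with $u_1=u_2+u_3=N-1$, and he wins by (NS2). From $(2,2,2)$ she must move to $(3,2,2)$, and he replies with $(4,2,2)$, where $\delta=0$.

Now let $\delta\ge2$ and $x\ne(2,2,2)$. Then $x_3\ge2$, so $(2,2,2)$ never occurs. P1 always plays low. Her move increases $\delta$, unless all stacks are equal, in which case $\delta\ge4$ beforehand. Each move changes $\delta$ by one, so $\delta\ge3$ after each of her moves.

While $u_2-u_3>2$, the nonnegative quantity $u_1+u_2-2u_3$ decreases in every round. So within $|x|$ rounds she has a turn with $u_2-u_3\le2$. From then on, $u_2-u_3\le1$ after each of her moves.

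After her last move there are $2N-3$ tokens, so $u_2+u_3\ge N$ and hence $u_3\ge N/2$. All three final heights therefore lie in $[N/2,N)$, and their Nim-sum is not 0. ∎

With a fourth stack, P2 wins in all cases not excluded by Theorem 1.2.

**Theorem 3.2.** *Let $\ell=4$ and let $N$ be a power of 2. P2 wins a long game $\mathrm{BN}(x;m)$ if and only if $x_1\le x_2+x_3+x_4$.*

*Proof.* Assume the inequality, which says that $x_1+m\le N-1$. P2 will never play on the stack that P1 has just used. Every final height is then at most $N-1$.

Suppose that at some turn of P1, two stacks have heights $y,z$ with
$$y+z+m\in\{N-1,\ N/2-1\}.\tag{3.1}$$
From then on P2 answers a move in this pair by a move in the other pair, and conversely. The first pair ends with heights $y',z'$ whose sum has the form $2^k-1$. If the other pair ends with heights $v,w$, then $(N-1-v)+(N-1-w)=2^k-1$ as well. By (NS2),
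$$v\oplus w=(N-1-v)\oplus(N-1-w)=2^k-1=y'\oplus z',$$
and P2 wins.

To reach (3.1), fix labels for the stacks, and let $y_1,\dots,y_4$ be their current heights. Put $e_j=y_1+y_j-|y|/2$ for $j=2,3,4$. The left side of (3.1) is $N-1+e_j$ for the pair $\{1,j\}$, and $N-1-e_j$ for the complementary pair. So it suffices to make some $e_j$ equal to $0$ or $\pm N/2$.

A round played on two different stacks changes exactly one $e_j$, by $\pm1$. P2 chooses which one, and P1's move determines the direction. For her moves on stacks $1,2,3,4$, the directions for $(e_2,e_3,e_4)$ are respectively
$$(+,+,+),\quad(+,-,-),\quad(-,+,-),\quad(-,-,+).$$

While $e_3e_4\ne0$, P2 decreases $|e_3|$ or $|e_4|$ if he can, and otherwise changes $e_2$. In the latter case $e_2$ moves in the direction of the sign of $e_3e_4$, which is always the same. Initially $|e_j|\le|x|/2\le N/2$, so he reaches his goal within $|x|+N/2\le m$ rounds. ∎

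In all remaining long games, an unmatched start is lost for P2.

**Theorem 3.3.** *Let $\mathrm{BN}(x;m)$ be long, with $\ell\ge3$ and $x$ not matched. If $\ell\ge5$, or if $N$ is not a power of 2, then P1 wins.*

The proof starts from two ideas in the five-stack argument of [2]. If P1 raises a stack to a suitable power of two $\pi$, then P2 must do the same, and a smaller game is played on top of these two stacks. If he is slow to do so, she gains by building the third stack. We repeat this step, with P1 using the head starts $x_1,x_3,x_5,\dots$ in turn.

Two difficulties arise. First, P2 may leave his stacks unfinished for a long time. We record such debts as negative heights. Second, when $N$ has few nonzero binary digits, P1 must finish by sending a third stack to the level $\pi$. P2 can obstruct this by holding the second stack just below $\pi$. Her remedy is to keep two moves in reserve, stopping her first stack at $\pi-2$ if necessary. We analyze this endgame first.

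Give each stack a fixed *offset*, and call its height minus its offset its *reduced height*. From now on $u_1\ge\dots\ge u_\ell$ are the reduced heights, and all strategies refer to them. Colours still refer to the actual tokens.

Let $\pi=2^J$, and suppose that the offsets are multiples of $2\pi$ whose sum is divisible by $4\pi$. A stack of height $h$ contains $\lfloor(h+\pi)/(2\pi)\rfloor$ tokens of colour $J$. So if all reduced heights lie in $[-\pi,3\pi)$, then
$$J\in S\iff\text{an odd number of reduced heights are at least }\pi.\tag{3.2}$$

The *distance* of a stack of reduced height $u$ is $\max(0,\pi-u)$. Let $a\le b\le c$ be the three smallest distances, and say that the position has *type* $[a,b,c]$. A position with P1 to move is *admissible* if the following three conditions hold:
$$a\le2;\qquad a=0\ \text{ or }\ a+c\le m;\qquad c\le m-2\ \text{ or }\ c\le b+1.$$
A round of the third-stack rule preserves admissibility. Indeed, if $b<c$, then her move decreases $c$. If $b=c$, it decreases $a$ unless $a=0$. Whenever she leaves $b=c$, P2's reply leaves $c\le b+1$.

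**Lemma 3.4.** *Let $\ell\ge5$ and $\pi=2^J\ge32$, with offsets as above. Consider an admissible position with an even number of tokens and $m=5$. Suppose that*

- **(E1)** *$u_\ell\ge-\pi$, $\ u_5<\pi-10$ and $u_1<3\pi-10$;*
- **(E2)** *no continuation ends in a $\mathcal P$-position with $u_3\ge\pi$.*

*Then P1 wins.*

*Proof.* Let $A,B,C,D$ be the four stacks of largest reduced height at a given turn, and let $d$ be the distance of $D$. Let $Z$ consist of all stacks except $B,C$, and let $R$ consist of all stacks except $A,B,C$.

The stacks other than $A,B,C,D$ are called *far*, and so is $A$ when $a=0$. By (E1), a far stack never receives colour $J$. There is a far stack in $R$. If $a=0$, then $Z$ consists of $D$ and at least two far stacks. A colour other than $0,1,J$ is *large*. Congruences refer to heights modulo 4.

Call an admissible position *safe* if P2 wins it. We find necessary conditions for safety at $m=2,3,4$, and then show that no position is safe at $m=5$.

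If $b=0$ and $c\le m$, then P1 raises $C$ and wins by (E2). So a safe position has $b\ge1$, and by (3.2) it has $J\in S$ exactly when $a=0$. From a safe position, P2 must be able to answer the third-stack rule ("the rule") with a move to a safe position. If $b=c$, and either $a=0$ or $a+c<m$, the same holds for every move of P1 that leaves the type unchanged, since all replies give admissible positions.

Sometimes P1 places all her remaining tokens regardless of P2's replies. We may then compute the outcome as if her tokens were placed first.

**One round left.** Let $a=0$ and $b\ge1$. If $b\ge2$, then P1 plays on a far stack and $J$ stays in $S$. Together with Corollary 2.3, this shows that P2 wins only if
$$b=1,\quad S=\{J,\alpha\}\text{ for some }\alpha,\quad\text{and every stack shows }J\text{ or }\alpha.\tag{3.3}$$

**Two rounds left.** *A safe position has type $[0,1,2]$ and satisfies one of the following.*

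- **(2a)** *$S=\{J,1\}$, and every stack of $Z$ is $\equiv0$ or $1$.*
- **(2b)** *$S=\{J,\beta\}$ with $\beta$ large, and every stack of $Z$ is $\equiv2$ or $3$.*

*Types with $b\ge2$.* Here $a=0$. Take a far stack $E\ne A$. P1 plays on $A$ or $E$ so that $A,C,E$ do not all have the same parity. By (3.3), P2 must raise a stack at distance 2, which we may take to be $B$. Then $A,C,E$ show at least two colours other than $J$, so (3.3) fails.

*Type $[0,1,1]$.* P1 raises $B$ and $C$, and wins by (E2).

*Type $[1,1,1]$.* Suppose that the position is safe and that P1 plays on $A$. P2 cannot answer with colour $J$, by (E2), so his answer must achieve (3.3). The stacks not showing $J$ are then all even or all odd. In each case this restricts the original position enough for P1 to find a winning move.

- If they are all even, then by parity only $B$ and $C$ show $J$. So originally $R$ had exactly one odd stack $G$, showing some $\gamma\ne J$, and $S=\{0,\gamma\}$. P1 plays instead on an even stack $E$ of $R$, far if possible. This leaves $S=\{\gamma\}$. If P2 answers with a colour other than $\gamma$, then $0$ or $J$ is shown and is not in $S$. If he answers with $\gamma$, then $S=\emptyset$ and exactly one of $E,G$ is odd. That stack is the only one showing its colour, unless it is $E$ and shows $J$. In that event $R=\{E,G\}$, and $G$ is the only stack showing 0. Corollary 2.3 applies in every case.
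- If they are all odd, then P2 answered on $A$, and $\alpha=1$. So originally $S=\{0,1\}$ and every stack showed 1 or $J$. Thus $\ell$ is even, and at least two far stacks show 1. P1 plays instead on one of them, $E$. If P2 answers on $E$, then $S=\emptyset$ and only $E$ shows a large colour. Otherwise $S\ne\emptyset$, and the three colours $0,1,J$ are all shown, or $S=\{0,1\}$ and $J$ is shown. Again Corollary 2.3 applies.

*Type $[0,1,2]$.* The set $Z$ has an odd number of odd stacks, none of which shows $J$. If P1 plays on $C$, then P2 must achieve (3.3) by a move in $Z$. If he plays on an odd stack, then $\alpha=0$, so that stack was the only odd one in $Z$. If he plays on an even stack, then all odd stacks of $Z$ show $\alpha$. In either case the original position has $S=\{J,\beta\}$, where $\beta\ne0$ is shown by every odd stack of $Z$.

If the next two colours on an even stack of $Z$ are $0,\gamma$, then $\gamma\in\{J,\beta\}$. Otherwise P1 places both tokens and makes $|S|=4$. This gives (2a) or (2b), except possibly when $\beta=1$ and $d=2$. In that case exactly two stacks are $\equiv2$ and an odd number are $\equiv1$, which contradicts $0\notin S$.

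**Three rounds left.** *A safe position satisfies one of the following.*

- **(3a)** *It has type $[0,2,2]$, $S=\{J,1\}$, and every stack of $Z$ is $\equiv0$.*
- **(3b)** *It has type $[0,2,2]$, $S=\{J,\beta\}$ with $\beta$ large, and every stack of $Z$ is $\equiv2$.*
- **(3c)** *It has type $[0,2,3]$, $S=\{J,0\}$, $d=3$, and every far stack is $\equiv0$.*

If $b=1$ or $b\ge3$, the rule prevents P2 from reaching $[0,1,2]$. Three admissible types remain.

*Type $[0,2,2]$.* After a move on any far stack, P2 must raise a stack at distance 2, say $B$. So each such move leaves the residues in $Z$ all in $\{0,1\}$ or all in $\{2,3\}$. A token on an odd stack moves it from one of these classes to the other. Comparing the moves on two far stacks, and using $|Z|\ge3$, we see that every far stack is even. By parity $D$ is even too. This gives (3a) or (3b).

*Type $[0,2,3]$.* P2 must answer the rule by raising $B$ or $C$. So $Z$ is already as in (2a), with $S=\{J,0\}$, or as in (2b), with $S=\{J,\beta,0,1\}$. By parity, $Z$ contains an odd stack $G$.

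In the second case P1 puts one token on $G$ and two on a far stack other than $G$. These have colour 0 and two large colours. P2 still needs colour 1, a large colour, and colour $J$ with a 0 before it. This takes four tokens, so he loses.

In the first case, suppose that $G$ can be chosen at a distance other than 3. P1 puts three tokens on it, with colours $1,0,\gamma$, where $\gamma$ is large. P2 needs at least three tokens to reach colour $\gamma$, and cannot also reach $J$. What remains is (3c).

*Type $[1,2,2]$.* The rule plays on $A$, and P2 must then reach (2a). So $S=\{0,1\}$, the stacks of $R$ are $\equiv0$ or $1$, and at least one of them is odd. If an odd one has distance other than 3, P1 puts three tokens on it, with colours $1,0,\gamma$. P2 can supply the large colour $\gamma$ only by playing $1,0,\gamma$ himself, which leaves $S=\{0,1\}$.

Otherwise $d=3$ and all far stacks are $\equiv0$. P1 plays on a far stack $E$, and P2 has three kinds of reply.

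- If he plays on $A$, the new position has type $[0,2,2]$ and $m=2$, so it is not safe.
- If he plays in $R$, she plays on $A$. He must then raise a stack at distance 2. Now $A$ shows 0 and one of $D,E$ shows 1, so (3.3) fails.
- If he plays on $B$ or $C$, she plays on the other. Now $S=\{1\}$, and exactly two stacks show 1. A reply of colour 1 loses by Corollary 2.3(1). A reply of colour $0$ or $J$ loses by Corollary 2.3(2).

**Four rounds left.** *A safe position has type $[0,2,3]$ and $S=\{J,\beta\}$ with $\beta$ large, and the residues in $Z$ are, in some order,*
$$(3,0,\dots,0)\quad\text{or}\quad(1,2,\dots,2).\tag{3.4}$$

If $b=1$ or $b\ge4$, the rule prevents P2 from reaching (3a), (3b) or (3c). We go through the other admissible types.

*Types $[0,2,2]$ and $[1,2,2]$.* P1 plays on $B$. After any reply $b\le1$ and $c\le2$, and we have seen that she wins.

*Type $[0,3,4]$.* After the rule, P2 must raise $B$ or $C$. This leaves $c=3$ and $d\ge4$, which is not safe.

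*Type $[0,3,3]$.* P1 plays on a far stack, chosen so that afterwards some far stack is $\not\equiv0$. P2 cannot reach (3c).

*Types $[2,2,2]$ and $[1,3,3]$.* After the rule, P2 must reach (3a) in the first case and (3c) in the second. In both cases it follows that $S=\{0,1\}$, and that every stack is $\equiv0$ or has distance 1, 2 or 3. P1 instead puts four tokens on a far stack, with colours $0,1,0,\gamma$, where $\gamma$ is large. P2 can supply $\gamma$ only by playing the same four colours, which leaves $S=\{0,1\}$.

*Type $[1,2,3]$.* After the rule, P2 must play on $A$ and reach (3a). So $S=\emptyset$ and every stack of $R$ is $\equiv0$. P1 instead plays twice on a far stack $E$. Unless both replies are on a single other stack of $R$, she continues on $E$ and reaches a large colour that P2 cannot match. If they are, she plays on $A$. After P2's next move, (3.3) requires that he has raised a stack at distance 2. But then $A$ shows 0 and $C$ shows 1, so she wins.

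*Type $[0,2,3]$.* The rule plays colour 1 on $C$, and P2 must reach (3a) or (3b) by a move in $Z$. This gives the stated condition.

**Five rounds left.** P2 can answer the rule with type $[0,2,3]$ only from the following three admissible types.

*Type $[1,3,3]$.* P1 plays on a far stack. P2 cannot decrease both $a$ and $b$.

*Type $[0,3,3]$.* Here $Z$ has an even number of odd stacks. If it has none, P1 plays on one of two congruent stacks of $Z$. If it has some, she plays on an even stack of $Z$ if there is one, and otherwise on a far stack; this leaves at least three odd stacks in $Z$. In each case the type is unchanged and (3.4) fails. P2 must use his move to decrease $b$, so he cannot restore (3.4).

*Type $[0,3,4]$.* P2 must answer the rule by raising $B$ or $C$. So (3.4) holds already, and $S=\{J,\beta,0,1\}$. P1 instead puts one token on the odd stack of $Z$. In the first case of (3.4) she puts her other four tokens on an even far stack. In the second case she puts two tokens on each of two even stacks of $Z$.

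In both cases her colours are $0,0,1$ and two large ones, and all stacks except $B$ are then even. The set $S$ now contains $J$ and a large colour, but not 1. P2 can supply $J$ and a large colour with five tokens only by playing $1,0,J$ on $B$, and $0$ and a large colour on another stack. This leaves $1\in S$.

So no position with $m=5$ is safe. ∎

It remains to lead an arbitrary long game to this endgame, or to an easier one.

*Proof of Theorem 3.3.* Put $p=\lceil\ell/2\rceil$. Let $\sigma=0$ if $\ell$ is even and $\sigma=2$ if $\ell$ is odd.

**Preparation.** If $\ell$ is odd, P1 first plays low for $5\ell$ rounds, after which every stack has at least five tokens. We rename the resulting position $x$. In both cases put $s=|x|$. The alternating sum $x_1-x_2+x_3-\cdots$ is even. It is positive for even $\ell$, since $x$ is not matched, and it is at least 5 for odd $\ell$. Hence
$$x_1+x_3+\dots+x_{2p-1}\ge s/2+1+\sigma.\tag{3.5}$$

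Put $M=s+\ell+6$, $K=\ell M$ and $Q=2^{p+2}\ell$. If the original position had $s_0$ tokens, then $K\le13\ell^2(s_0+1)$. Also $208\ell^2(2Q)^{p-1}\le4^{\ell^2}$ for $\ell\ge3$. Since the game is long,
$$N>16K(2Q)^{p-1}.$$

We choose powers of two $\pi_1>\dots>\pi_{p-1}$, writing $N_i=N-\pi_1-\dots-\pi_i$. Suppose that $N_{i-1}=\Pi+r$, where $\Pi$ is a power of 2 and $0\le r<\Pi$. If $r>\Pi/Q$, take $\pi_i=\Pi$ and continue. Otherwise take $\Pi/2,\Pi/4,\dots$ for all the remaining terms. Each index $i$ is then of one of two kinds:

- *full*, with $N_i<\pi_i$;
- *half*, with $N_i=\pi_i+r$ and $0\le r\le\pi_i/(8\ell)$.

A full index has $N_i>N_{i-1}/(2Q)$. If $i$ is the first half index, then $\pi_{p-1}>N_{i-1}/2^p$. So every $N_i$ and every $\pi_i$ exceeds $16K$.

Finally, put $h_0=s/2$ and $h_i=h_{i-1}-x_{2i-1}$. Then $|h_i|\le s/2$.

**The phases.** P1 plays at most $p-1$ phases. The following statements will hold at the start of phase $i$.

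- **(I1)** The offsets are multiples of $2\pi_i$ with sum $2(\pi_1+\dots+\pi_{i-1})$. The reduced heights sum to $2h_{i-1}$, and will sum to $2N_{i-1}-2$ when building ends.
- **(I2)** We have $u_1\le s+5+i$, and $u_j\ge x_{j+2i-2}$ whenever $j+2i-2\le\ell$. At most $i-1$ reduced heights are negative.
- **(I3)** If building ends in a $\mathcal P$-position, with reduced heights $u'$, then there is a $\mathcal P$-position $v$ with $2N_{i-1}-2$ tokens such that $v_X\ge\min(u'_X,\,2\pi_i-K)$ for every stack $X$.

They hold for $i=1$ with zero offsets. By (I1) and (I2), the negative reduced heights have total absolute value at most $(\ell-1)M+s\le K$. Further moves cannot increase this total.

Write $\pi=\pi_i$. In phase $i$, P1 steers a stack of largest reduced height, intending to do so for $\pi-x_{2i-1}$ rounds. Two rounds before the end of the phase, she tests whether
$$u_3\ge h_i+1+\sigma.\tag{3.6}$$
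If so, she stops and finishes as described below. By (3.5) and (I2), the test succeeds for $i=p-1$ at the latest.

If the test fails, she completes the phase. Let $A$ and $B$ now be the stacks with reduced heights $u_1\ge\pi$ and $u_2$. We add $\pi$ to their offsets, which gives (I1) for $i+1$. By Lemma 2.1(1), their new reduced heights are at most $s+6+i$. The other reduced heights are at most $h_i+\sigma+4\le s+6$, and only $B$ can have become negative. The lower bounds in (I2) are supplied by the stacks other than $A$ and $B$. So (I2) holds for $i+1$. In particular the new reduced height of $B$ is at least $-K$, so its old one was at least $\pi-K$.

To verify (I3), take $v$ as provided for phase $i$. Then $v_A\ge\pi$ and $v_B\ge\pi-K$. Since $|v|<5\pi$, (NS3) gives a second entry that is at least $\pi$. If $v_B<\pi$, exchange $v_B$ with that entry. The stack that receives the old $v_B$ still has at least $\pi-K$ tokens. Now subtract $\pi$ from $v_A$ and $v_B$. By (NS3) the result is a $\mathcal P$-position. Each of its entries is at least the smaller of $\pi-K$ and the corresponding new reduced height at the end of building. Since $\pi\ge2\pi_{i+1}$, this proves (I3) for $i+1$.

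**The finish.** Suppose that (3.6) holds in phase $i$. The offsets now stay fixed. At the moment of the test $m=N_i+1-h_i$, and
$$\pi-2\le u_1\le\pi+M,\qquad u_3+m\ge N_i+2+\sigma.\tag{3.7}$$
If $i$ is full, put $r=0$. We first deal with the possibility that P2 lets the second stack fall too far behind.

*Claim. P1 wins if, at a later turn of hers, $u_1\ge\pi$, $\ u_2+m<\pi$ and $u_3+m\ge\min(N_i,\pi-1)$.*

Indeed, $u_1+u_2+u_3+2m\le2\pi+2N_i-2+K$, which gives $u_1\le2\pi+2r+K$. The quantity $u_1+2m$ never increases, so (3.7) gives $u_1+2m\le3\pi+2r+K$. Therefore
$$u_1+m\le 5\pi/2+2r+K<3\pi-1.$$
P1 steers the top stack. By Lemma 2.1(1) it ends in $[\pi,3\pi)$, and all other stacks end below $\pi$. By (3.2) she wins, which proves the claim.

**Case 1: $i$ is full.** P1 plays high twice, reaching $u_1\ge\pi$ and $u_3+m\ge N_i$. She then follows the third-stack rule. By Lemma 2.1(2), either the claim applies at some turn, or building ends with $u_3\ge N_i$.

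Suppose that it ends in a $\mathcal P$-position, and take $v$ from (I3). As $|v|<4\pi$, exactly two of its entries are at least $\pi$. Subtracting $\pi$ from both leaves a $\mathcal P$-position with $2N_i-2$ tokens and an entry at least $N_i$. This contradicts (NS1).

In the other two cases $i$ is half, and we use the following observation:
$$\text{P1 wins if building ends with }u_3\ge\pi\text{ and with }u_1\ge\pi+r\text{ or }u_5\ge r.\tag{3.8}$$
Otherwise the position $v$ from (I3), which has $4\pi+2r-2$ tokens, has four entries in $[\pi,2\pi)$ by (NS3). Its remainders modulo $\pi$ form a $\mathcal P$-position with $2r-2$ tokens and an entry at least $r$. This is impossible by (NS1).

**Case 2: $i$ is half and $\ell\le4$.** Here $i=1$, and $r\ge1$ because $N$ is not a power of 2. P1 plays high $r+2$ times, reaching $u_1\ge\pi+r$ and $u_3+m\ge\pi$. She then plays on the third stack as long as $u_2>u_3$ or $u_3+m>\pi$. If this lasts until the end, she wins by (3.8).

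Otherwise she has a turn with $u_2=u_3=\pi-m$ and $m\ge1$, and from then on she plays high. The final heights satisfy $y_1\ge\pi\ge y_2$ and $y_3<\pi$. Put $y_4=0$ if $\ell=3$. Nim-sum 0 would require $y_2=\pi$ and $y_1=\pi+(y_3\oplus y_4)$. By (NS2),
$$y_3\oplus y_4=(\pi-1-y_3)\oplus(\pi-1-y_4)\le2\pi-2-y_3-y_4.$$
Thus $|y|\le4\pi-2$, which contradicts $r\ge1$.

**Case 3: $i$ is half and $\ell\ge5$.** P1 first plays on the third stack as long as $u_2>u_3$ and $u_3<\pi/2$. When she stops, $m\ge\pi/2$, and still $u_3+m\ge\pi+r+2+\sigma$. In at most $r+2$ further rounds she arranges that
$$u_3+m\ge\pi+2,\qquad\text{and}\qquad u_1\ge\pi+r\ \text{ or }\ u_5\ge r.\tag{3.9}$$

If $u_3+m\ge\pi+r+4$, she does this by playing high $r+2$ times. This covers all odd $\ell$.

So assume that $\ell$ is even, that $u_3+m\le\pi+r+3$, and that (3.9) does not yet hold. Then $u_1<\pi+r$ and $u_5<r$. By her stopping condition, $u_2-u_3\le\pi/2+r$. Counting tokens gives
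$$
\begin{aligned}
u_4&=4\pi+2r-2-2(u_3+m)-u_1-(u_2-u_3)-\sum_{j\ge5}u_j\\
&\ge\pi/2-8-(\ell-2)r\ \ge\ r.
\end{aligned}
$$
By (I2), at least $\ell-(p-2)=p+2\ge5$ reduced heights are nonnegative. So P1 achieves (3.9) by putting $r$ tokens on the stack that is now fifth.

The position is now admissible, with $m\ge5$, and (E2) holds by (3.8). P1 follows the third-stack rule until $m=5$. If $u_2+m<\pi$ at one of her turns up to that point, consider the first such turn. Then $c>m$, so admissibility gives $a=0$, and the claim applies by Lemma 2.1(2).

Otherwise she reaches an admissible position with $m=5$ and $b\le5$, and hence with $c\le6$. The positive reduced heights sum to at most $4\pi+2r+K$. Therefore
$$u_1\le2\pi+2r+K+12<3\pi-10,\qquad u_5\le\tfrac12(\pi+2r+K+14)<\pi-10.$$
Also $u_\ell\ge-K$, so (E1) holds. P1 wins by Lemma 3.4. ∎

## 4. Discussion

Theorem 1.3 separates four stacks from every larger even number. When $N$ is a power of 2, P2 wins a long game on four stacks unless one stack holds more than half of the tokens. On six or more stacks, one failure to mirror loses if the remaining game is long. For example, he wins long games from $(3,2,1,0)$ whenever $N$ is a power of 2, but loses every long game from $(3,2,1,0,0,0)$.

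The theorem also bears on the question in [2] about the Grundy values of building positions. Let $\ell\ge5$ be odd and let the final number of tokens be even. Suppose that the game remains long at P1's next turn, whatever is played. Then a position with P2 to move has value 0, and a position with P1 to move has value 1.

A lower bound on $m$ that is linear in $|x|$ cannot be avoided in general. For even $\ell\ge6$, take $x=(2^t+1,2^t,1,0,\dots,0)$. P2 pairs the first stack with the third, the second with the fourth, and the remaining stacks among themselves. Answering within pairs wins for every $m\le2^t-2=|x|/2-3$, although $x$ is not matched. The factor $4^{\ell^2}$, on the other hand, comes from our choice of the powers $\pi_i$. We leave two questions open.

1. Can $4^{\ell^2}$ be replaced by a polynomial in $\ell$?
2. For odd $\ell\ge5$, is there a number $m_0(\ell)$ such that P1 wins $\mathrm{BN}(x;m)$ for every $x$ and every $m\ge m_0(\ell)$?
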